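\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\terms}{\mathrm{terms}}
\newcommand{\body}{\mathrm{body}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\fresh}{\mathrm{fresh}}
\newcommand{\DSO}{\mathrm{DSO}}
\newcommand{\BO}{\mathrm{BO}}

\title{The Chase in Brief -- Short Proofs on Alternative Matches, Cores, and MFA-like Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chase builds models for existential rules. Strengthening a theorem of Kr\"otzsch, Gerlach showed that a chase on deterministic rules without ``alternative matches'' yields a universal model that is a strong core: all of its endomorphisms are automorphisms. We obtain the core property from one short induction, which shows that every endomorphism has a power fixing any given finite stage of the chase. No homomorphism has to be extended or modified, and the argument needs neither determinism nor fairness. We also give short, complete proofs of Gerlach's two other results: universality of chase trees, and correctness of termination conditions in the style of Model-Faithful Acyclicity (MFA) for finite rule sets with constants. For the conditions that use backtracking, we assume that obsolescence is preserved by constant mappings. This holds for the Skolem and the restricted chase, and we show that it cannot be omitted.
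\end{abstract}

\section{Introduction}

The chase \cite{BV84} turns a database into a model of a set of existential rules by adding facts whenever a rule calls for them. Gerlach \cite{Ger26} recently verified three theorems about this procedure in Lean. We start with an example, recall the theorems and their known proofs, and explain which parts of these proofs can be avoided.

\begin{example}\label{ex:main}
Take the database $\{A(a)\}$ and the rules
\begin{align*}
A(x) &\to \exists u,v.\; E(x,u,v)\land E(x,v,u),\\
E(x,y,y') &\to S(y)\lor T(y).
\end{align*}
The first rule creates two terms $s,t$ and the facts $E(a,s,t)$ and $E(a,t,s)$. The second rule marks each of $s,t$ with either $S$ or $T$. We obtain a chase tree with four branches.
\end{example}

\subsection{Three Properties of the Chase}

First, the branches of a chase tree form a \emph{universal model set} \cite{DNR08,BMMP16}. Each of them yields a model, and every model receives a homomorphism from one of them.

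Second, one can ask whether such a model is free of redundancy. Kr\"otzsch \cite[Theorem~2]{Kro20} proved that, for deterministic rules and a restricted chase without \emph{alternative matches}, every endomorphism of the result is an embedding. Gerlach \cite[Section~6]{Ger26} extended this to a class of chase variants and showed that every endomorphism is even an automorphism.

Third, termination on all databases can sometimes be certified by one simulation. This is the purpose of MFA \cite{CG13} and of its refinements RMFA \cite{CDK17} and DMFA \cite{GC23}. Gerlach \cite[Section~7]{Ger26} treats them uniformly and admits constants in rules.

\subsection{The Need for Simpler Proofs}

The only earlier proof of the strong core property that we know is the one in \cite{Ger26}, which builds on \cite{Kro20}. It has three parts.
\begin{itemize}
\item[(A)] Every homomorphism from a stage of the chase to the result is extended to an endomorphism. This takes an infinite sequence of homomorphisms, which must then be merged.
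\item[(B)] An endomorphism that is not an embedding is modified repeatedly so that it fixes more and more stages. Its defect is shown to survive each modification, which gives a contradiction.
\item[(C)] A separate argument by contradiction, using powers of the endomorphism, establishes surjectivity.
\end{itemize}
The universality proof in \cite{Ger26} also builds and merges a sequence of homomorphisms. For termination, the difficult step is the correctness of a backtracking procedure with fresh constants. That step is only outlined in \cite{Ger26} and is carried out in the Lean library.

\subsection{Our Contribution -- Powers Suffice}

Our main point is that (A) and (B) are unnecessary. We take the idea of using powers from (C). Run as a forward induction, it gives injectivity, surjectivity, and reflection of facts together. After the definitions (Sections~\ref{sec:terms}--\ref{sec:chase}), we prove the following for rules with disjunctions and constants.
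\begin{itemize}
\item Every chase tree yields a universal model set (Section~\ref{sec:univ}). We use the classical Skolemization argument, for which we claim no novelty.
\item Without alternative matches, the result of a chase sequence is a strong core (Section~\ref{sec:core}). The sequence need not be fair. Part (A) is false in this generality (Example~\ref{ex:swap}).
\item The MFA-like conditions guarantee termination for finite rule sets (Section~\ref{sec:mfa}). Where backtracking is used, obsolescence must be preserved by constant mappings. The strategy is that of \cite{CG13,CDK17,GC23,Ger26}; we condense renaming and backtracking into a single induction.
\end{itemize}
None of our proofs relies on a result from the literature.

\section{Terms, Rules, and Homomorphisms}\label{sec:terms}

A \emph{rule} $\rho$ has the form
\[
B \to \bigvee_{i=1}^{\ell} \exists \vec z_i.\, H_i .
\]
Here $B$ and the $H_i$ are finite sets of atoms over variables and constants, read as conjunctions, and $\vec z_i$ lists the variables of $H_i$ that are not in $B$. The rule is \emph{deterministic} if $\ell=1$. Its \emph{frontier} $\vec y$ lists the variables of $B$ that occur in some $H_i$. For each $z\in\vec z_i$ there is a Skolem symbol $f^{\rho,i}_z$ of arity $|\vec y|$, as in \cite{Mar09}.

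\emph{Ground terms} are built from constants and Skolem symbols, and \emph{facts} are atoms over ground terms. For a fact set $F$, let $\terms(F)$ be the set of arguments of its facts. A \emph{database} is a finite set of facts whose arguments are constants. A \emph{knowledge base} $\langle R,D\rangle$ consists of a rule set and a database. Until Section~\ref{sec:mfa}, $R$ may be infinite.

A map $h$ from ground terms to ground terms acts on facts argument by argument. It is a \emph{homomorphism} from $F$ to $G$ if it fixes all constants and $h(F)\subseteq G$. It need not commute with Skolem symbols. If $F=G$, it is an \emph{endomorphism}.

\section{Triggers and Obsolescence}\label{sec:triggers}

A \emph{trigger} $\lambda$ consists of a rule $\rho\in R$ and a ground term $\lambda(x)$ for each variable $x$ of its body $B$. Substituting these values into $B$ gives $\body(\lambda)$. The \emph{output} $\out_i(\lambda)$ arises from $H_i$ by substituting the same values and replacing each $z\in\vec z_i$ with $f^{\rho,i}_z(\lambda(\vec y))$. These Skolem terms form the finite set $\fresh_i(\lambda)$.

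The trigger is \emph{loaded} for $F$ if $\body(\lambda)\subseteq F$. It is \emph{satisfied} in $F$ if, for some $i$, its values can be extended to $\vec z_i$ so that $H_i$ is sent into $F$. A \emph{model} of $\langle R,D\rangle$ is a fact set that contains $D$ and satisfies all triggers loaded for it.

Following \cite{Ger26}, an \emph{obsolescence condition} $o$ is a relation ``$\lambda$ is obsolete for $F$'' with these properties:
\begin{itemize}
\item[(O1)] it is preserved when $F$ is enlarged;
\item[(O2)] it implies that $\lambda$ is satisfied in $F$;
\item[(O3)] it holds whenever $\out_i(\lambda)\subseteq F$ for some $i$;
\item[(O4)] it depends on $\lambda$ only through its rule and frontier values.
\end{itemize}
\emph{Skolem obsolescence} holds just in the case described by (O3). \emph{Restricted obsolescence} is satisfaction. A trigger is \emph{active} for $F$ if it is loaded and not obsolete for $F$. We fix an arbitrary obsolescence condition $o$ from now on.

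\section{Chase Sequences, Branches, and Trees}\label{sec:chase}

\begin{definition}
A \emph{chase sequence} of $\langle R,D\rangle$ is a finite or infinite sequence $F_0=D,F_1,\dots$ in which step $n$ chooses a trigger $\lambda_n$ active for $F_n$ and a disjunct $i_n$, and sets $F_{n+1}=F_n\cup\out_{i_n}(\lambda_n)$. We write
\[
O_n=\out_{i_n}(\lambda_n),\qquad N_n=\fresh_{i_n}(\lambda_n),\qquad U=\bigcup_n F_n,
\]
and call $U$ the \emph{result}. The sequence is \emph{fair}, or a \emph{chase branch}, if every trigger is inactive from some stage onwards.
\end{definition}

A \emph{chase tree} is a tree of fact sets with root $D$. Each inner node $F$ has an active trigger $\lambda$ and one child $F\cup\out_i(\lambda)$ per disjunct $i$, and all maximal paths from the root are fair. For deterministic rules, a chase branch is itself a chase tree.

We need just one observation about the origin of terms.

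\begin{lemma}\label{lem:origin}
In a chase sequence, every term of $F_n$ is a constant or lies in some $N_p$ with $p<n$.
\end{lemma}

\begin{proof}
This holds for $D$. A term of $O_n$ is a constant, an element of $N_n$, or a frontier value of $\lambda_n$. In the last case it lies in $\terms(F_n)$, because $\lambda_n$ is loaded. The claim follows by induction.
\end{proof}

\section{Universal Model Sets by Evaluating Terms}\label{sec:univ}

\begin{theorem}\label{thm:univ}
In a chase tree of $\langle R,D\rangle$, the result of every branch is a model. For every model $M$, the result of some branch has a homomorphism to $M$.
\end{theorem}

\begin{proof}
A trigger loaded for the result $U$ of a branch is loaded for all sufficiently late stages. By fairness it is obsolete for one of them, so by (O2) it is satisfied in $U$. Hence $U$ is a model.

Let $M$ be a model. Whenever the head of a rule $\rho$ can be satisfied in $M$ with frontier values $\vec a$, choose a satisfied disjunct $d(\rho,\vec a)$ and witnesses $w(\rho,\vec a,z)$ for its existential variables. Define $h$ by recursion on terms: it fixes constants, and
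\[
h\bigl(f^{\rho,i}_z(\vec t\,)\bigr)=w(\rho,h(\vec t\,),z)
\quad\text{if $d(\rho,h(\vec t\,))$ is defined and equals $i$.}
\]
All remaining terms are mapped to themselves.

We have $h(D)\subseteq M$. Suppose $h(F)\subseteq M$ for an inner node $F$ with trigger $\lambda$ and rule $\rho$. Then $h(\body(\lambda))\subseteq M$. As $M$ is a model, $i=d(\rho,h(\lambda(\vec y)))$ is defined, and $h(\out_i(\lambda))\subseteq M$ by the choice of witnesses. Move to the $i$-th child and repeat. This traces a branch whose result $h$ maps into $M$.
\end{proof}

\begin{remark}
The map $h$ is defined before the tree is inspected, so there are no partial homomorphisms to merge. This is the usual passage from a model of a formula to a model of its Skolem form, which also underlies the Skolem chase \cite{Mar09}.
\end{remark}

\section{Alternative Matches and Cores}\label{sec:core}

An endomorphism $h$ of a fact set $U$ is \emph{strong} if $h(e)\in U$ implies $e\in U$ for every fact $e$ with arguments in $\terms(U)$. We call $U$ a \emph{strong core} if every endomorphism is strong and restricts to a bijection of $\terms(U)$. The next notion is due to \cite{Kro20}; we use the form given in \cite[Listing~3]{Ger26}.

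\begin{definition}
In a chase sequence with result $U$, an \emph{alternative match} for step $n$ is a homomorphism $g$ from $O_n$ to $U$ that fixes the frontier values of $\lambda_n$ and satisfies $N_n\not\subseteq g(N_n)$.
\end{definition}

\begin{theorem}\label{thm:core}
If no step of a chase sequence has an alternative match, then its result $U$ is a strong core.
\end{theorem}

\begin{proof}
Let $h$ be an endomorphism of $U$. We claim:
\begin{center}
\emph{for each stage $F_n$, some power $h^k$ with $k\ge1$ fixes every term of $F_n$.}
\end{center}
For $F_0=D$, take $k=1$. Suppose that $g=h^k$ fixes every term of $F_n$. Then $g$ maps $O_n$ into $U$ and fixes the frontier values of $\lambda_n$. It is not an alternative match, so $N_n\subseteq g(N_n)$. Since $N_n$ is finite, $g$ permutes $N_n$. Hence $g^{|N_n|!}$ fixes every element of $N_n$. It also fixes the constants and the terms of $F_n$, and thus every term of $F_{n+1}$. This proves the claim.

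Now take $s,t\in\terms(U)$ and a fact $e$ with arguments in $\terms(U)$. The finitely many terms involved lie in one stage, so some $h^k$ with $k\geq 1$ fixes them all.
\begin{itemize}
\item If $h(s)=h(t)$, then $s=h^k(s)=h^k(t)=t$. So $h$ is injective.
\item We have $t=h(h^{k-1}(t))$ with $h^{k-1}(t)\in\terms(U)$. So $h$ is surjective.
\item If $h(e)\in U$, then $e=h^{k-1}(h(e))\in U$. So $h$ is strong.\qedhere
\end{itemize}
\end{proof}

Theorems~\ref{thm:univ} and~\ref{thm:core} give the full statement from \cite{Ger26}: for deterministic rules and any obsolescence condition, a chase branch without alternative matches yields a universal model that is a strong core. With disjunctions, a chase tree whose branches have no alternative matches yields a universal model set consisting of strong cores.

\begin{remark}
To undo a permutation of $N_n$, we do not have to extend its inverse to all of $U$. A power of $h$ has the same effect and is already an endomorphism. For this reason, the proof uses neither that $U$ is a model nor that it is universal. It also gives the explicit exponent $k=\prod_{p<n}|N_p|!$ for $F_n$. In particular, if every disjunct has at most one existential variable, then under the hypothesis of Theorem~\ref{thm:core} every endomorphism is the identity on $\terms(U)$.
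\end{remark}

\begin{example}\label{ex:swap}
No branch in Example~\ref{ex:main} has an alternative match. Indeed, a homomorphism from $\{E(a,s,t),E(a,t,s)\}$ to the result must fix or swap $s$ and $t$, and later steps create no terms. So all four results are strong cores. On the branch with $S(s)$ and $S(t)$, the swap is an automorphism, which shows that we cannot always take $k=1$. On the branch with $S(s)$ and $T(t)$, the swap is a homomorphism from $F_1$ to $U$ that does not extend to an endomorphism. Thus part (A) of the earlier proof fails here.
\end{example}

\section{Termination under MFA-like Conditions}\label{sec:mfa}

In this section $R$ is finite, and infinitely many constants are available. A \emph{constant mapping} $g$ sends constants to ground terms and fixes the constants of $R$. It acts on terms by $g(f(\vec t\,))=f(g(\vec t\,))$, and on triggers through their values. Directly from the definitions,
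\begin{equation}\label{eq:commute}
g(\body(\lambda))=\body(g(\lambda)),\qquad g(\out_i(\lambda))=\out_i(g(\lambda)).
\end{equation}
Fix a constant $\star$. Let $\pi$ be the constant mapping that sends all constants outside $R$ to $\star$.

The framework of \cite{Ger26} has a parameter $m$ that tells the simulation which triggers to skip. We allow $m$ to be any relation ``$\lambda$ is $m$-obsolete for $F$''. Let $W_0$ be the \emph{critical instance} \cite{Mar09}, which consists of all facts over the predicates of $R$ whose arguments are $\star$ or constants of $R$. Obtain $W_{k+1}$ from $W_k$ by adding all outputs of all triggers that are loaded and not $m$-obsolete for $W_k$. The \emph{MFA set} is $W=\bigcup_k W_k$. A term is \emph{cyclic} if some Skolem symbol occurs in it inside an argument of the same symbol.

We say that $m$ \emph{blocks} $o$ if the following holds for every trigger $\lambda$ that is active at some stage of a chase branch of some $\langle R,D\rangle$: whenever $\pi(\lambda)$ is loaded and $m$-obsolete for a set $W_k$, all its outputs already lie in $W_k$. This is the case, in particular, if $\pi(\lambda)$ is never $m$-obsolete for such $\lambda$.

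Two choices of $m$ are of interest. For \emph{deterministic Skolem obsolescence} $\DSO$, a trigger is obsolete for $F$ if all its outputs lie in $F$. This gives MFA. The other choice reconstructs the steps that must have preceded a trigger.

\begin{definition}\label{def:back}
A \emph{backtracking} of a trigger $\mu$ is a list of triggers $\kappa_0,\dots,\kappa_r$ built as follows. A constant is \emph{fresh} if it is not in $R$ and has not yet been used in the list.
\begin{itemize}
\item $\kappa_0$ arises from $\mu$ by replacing each occurrence of a constant in its values with a separate fresh constant. Occurrences of constants of $R$ other than $\star$ may instead be kept.
\item Each later $\kappa_j$ \emph{explains} a term $f^{\rho,i}_z(\vec s\,)$ that is a value of an earlier trigger in the list. This means that $\kappa_j$ has rule $\rho$, frontier values $\vec s$, and a separate fresh constant for each other body variable. We call $i$ the disjunct of $\kappa_j$.
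\end{itemize}
The set $G$ of \emph{backtracked facts} consists of the bodies of all $\kappa_j$ and, for $j\ge1$, the output of $\kappa_j$ for its disjunct.
\end{definition}

The procedure of \cite{Ger26} continues until all Skolem terms are explained. Our proof works for every backtracking, whatever its order, its repetitions, and its choice of names. So fix one for each trigger $\mu$. For \emph{blocking obsolescence} $\BO(o)$, the trigger $\mu$ is obsolete, for every fact set, if $\kappa_0$ is $o$-obsolete for $G$. With exhaustive backtracking, Skolem and restricted obsolescence give DMFA and RMFA in the form considered in \cite{Ger26}, where Datalog rules have no priority.

Finally, call $o$ \emph{stable} if, whenever $\lambda$ is obsolete for $F$ and $g$ is a constant mapping, $g(\lambda)$ is obsolete for $g(F)$. Skolem obsolescence is stable by \eqref{eq:commute}. Restricted obsolescence is stable because $g$ can be applied to the witnesses of satisfaction.

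\begin{theorem}\label{thm:mfa}
Let $R$ be finite and let $o$ be an obsolescence condition.
\begin{enumerate}
\item Suppose that $m$ blocks $o$. If $W$ is finite, and in particular if $W$ has no cyclic term, then every chase branch of every $\langle R,D\rangle$ is finite.
\item $\DSO$ blocks $o$.
\item If $o$ is stable, then $\BO(o)$ blocks $o$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take a chase branch, and let $F'_n$ consist of the facts of $F_n$ whose predicate occurs in $R$. We show $\pi(F'_n)\subseteq W_n$ by induction. The case $n=0$ holds by the definition of $W_0$. If it holds for $n$, then $\pi(\lambda_n)$ is loaded for $W_n$ by \eqref{eq:commute}. Its outputs are either added to $W_{n+1}$ or, as $m$ blocks $o$, already lie in $W_n$. In both cases $\pi(O_n)\subseteq W_{n+1}$.

Thus $\pi(U\setminus D)\subseteq W$. Only the finitely many constants of $D$ and $R$ occur in $U$, and $\pi$ merely replaces constants with constants. So each fact of $W$ has finitely many preimages in $U$, and $U$ is finite if $W$ is. By (O3), each step adds a fact, so the branch is finite too.

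If $W$ has no cyclic term, then the nesting depth of its terms is at most the number of Skolem symbols of $R$. As $W$ uses finitely many symbols, it is finite.

(2) This is immediate from the definition of $\DSO$.

(3) Let $\lambda$ be active for a stage $F_n$ of a chase branch. Let $\kappa_0,\dots,\kappa_r$ be the backtracking of $\pi(\lambda)$, with facts $G$. It suffices to find a constant mapping $g$ with
\begin{equation}\label{eq:goal}
g(\kappa_0)=\lambda\qquad\text{and}\qquad g(G)\subseteq F_n .
\end{equation}
Indeed, if $\kappa_0$ were $o$-obsolete for $G$, then stability and (O1) would make $\lambda$ obsolete for $F_n$. Hence $\pi(\lambda)$ is not $\BO(o)$-obsolete.

We go through the list once and give each fresh constant its value when it first appears. Later choices therefore do not affect earlier triggers. The invariant is that each $g(\kappa_j)$ is loaded for $F_n$.

The values of $\kappa_0$ and $\lambda$ differ only in their constants. Each fresh constant of $\kappa_0$ occupies a single position, and we send it to the constant at that position in $\lambda$. A kept constant $c\ne\star$ is already correct, since $c$ is its only preimage under $\pi$. So $g(\kappa_0)=\lambda$.

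Now let $\kappa_j$ explain $f^{\rho,i}_z(\vec s\,)$. This term is a value of an earlier trigger, so the invariant gives $f^{\rho,i}_z(g(\vec s\,))\in\terms(F_n)$. By Lemma~\ref{lem:origin}, that term lies in some $N_p$ with $p<n$. Hence $\lambda_p$ has rule $\rho$ and frontier values $g(\vec s\,)$, and $i_p=i$. For each body variable $x$ outside the frontier, send the fresh constant $\kappa_j(x)$ to $\lambda_p(x)$. Then $g(\kappa_j)=\lambda_p$, whose body and $i$-th output lie in $F_{p+1}\subseteq F_n$.

Let $g$ fix all other constants. By \eqref{eq:commute}, we have established \eqref{eq:goal}.
\end{proof}

\begin{remark}
We never backtrack the actual trigger $\lambda$, and we never compare two backtrackings. So we need no statement about how backtracking interacts with renaming. Freshness only serves to ensure that no constant is assigned two values.
\end{remark}

The text of \cite{Ger26} allows any obsolescence condition in $\BO(o)$ and does not mention stability. As far as we recall, the accompanying library does assume such a property, under the name of propagation under constant mappings. We have not checked this against the code, and we claim no credit for the notion. In any case, (O1)--(O4) alone do not suffice.

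\begin{example}\label{ex:stable}
Let $R$ consist of the rule $P(x,y)\to\exists z.\,P(y,z)\land P(z,y)$, with Skolem symbol $f$, and put
\[
V=\{P(\star,\star),\;P(\star,f(\star)),\;P(f(\star),\star)\}.
\]
Only one trigger $\mu$ is loaded for $V$ and has an output not contained in $V$, namely $x\mapsto\star$, $y\mapsto f(\star)$. In its exhaustive backtracking, $\kappa_0(y)=f(c)$ for a fresh constant $c$, and $G$ contains $P(c,f(c))$ and $P(f(c),c)$. So $\kappa_0$ is satisfied in $G$.

Choose a constant $a\ne c$. Let $o$ be Skolem obsolescence for triggers whose frontier value contains $a$, and restricted obsolescence for all others. Then (O1)--(O4) hold. Moreover, $\mu$ is $\BO(o)$-obsolete, so $W\subseteq V$ has no cyclic term. But on the database $\{P(a,a)\}$, the chase for $o$ is the Skolem chase, which creates $f^n(a)$ for every $n$.
\end{example}

\section{Concluding Remarks}

Without alternative matches, an endomorphism that fixes one stage of the chase pointwise permutes the finitely many terms created in the next step. Taking powers turns this into a complete proof of the strong core property, also for disjunctive rules and unfair sequences. Universality follows by evaluating Skolem terms in the target model. For stable obsolescence conditions, the correctness of blocking follows from one pass through the backtracking.

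Our proofs have not been machine-checked, and their length should not be compared with line counts in Lean. The saving lies in the constructions they omit. In particular, a formal version of Theorem~\ref{thm:core} would need only induction along the chase and the fact that a permutation of a finite set has finite order.

\end{document}
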